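\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Sel}{\widehat{\mathcal S}}
\newcommand{\Scr}{\widehat{\mathcal A}}

\title{A Short Proof of FDR Control for the Group Gaussian Mirror}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Chen and Fu showed that the Group Gaussian Mirror has symmetric null statistics and controls the false discovery rate (FDR) asymptotically in grouped linear models. We prove this result in two short steps. First, the parallelogram law factors the joint density of the two mirror coefficients, so no estimator or covariance has to be computed. Second, one integral bounds the imbalance between the two null tails at the selected threshold. This integral replaces the uniform law of large numbers used in earlier proofs. The argument is self-contained, needs no additional assumptions, and gives an explicit finite-sample bound. We also derive the guarantees for the high-dimensional two-stage procedure and give a direct proof of the null symmetry of Permutation SHAP derivatives.
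\end{abstract}

\section{Introduction}
\label{introduction}

A feature selection method controls the false discovery rate \cite{BH} if, on average, only a prescribed fraction of its selections are irrelevant. Knockoffs \cite{BC}, Gaussian Mirror \cite{XZL} and Data Splitting \cite{DLXL} do this with statistics that are symmetric about zero under the null, using the negative tail to estimate the errors in the positive tail. Han, Chen and Fu \cite{HCF} extended Gaussian Mirror to features that occupy a block of columns, such as the lags of a time series.

Their main result has two parts. Theorem 1 of \cite{HCF} describes the law of the two mirror coefficient vectors and deduces null symmetry. Proposition 2 of \cite{HCF} turns this symmetry into asymptotic FDR control. The first part is proved by solving for both estimators and computing their Gram matrices, means, covariances and cross-covariance. The second is proved by applying Chebyshev's inequality on a grid of thresholds, passing to uniform convergence of both null tails, and converting convergence in probability into a bound on an expectation.

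We replace each part by a single displayed relation. For the first it is the identity
\[
\|R(u+w)\|^2+\|R(u-w)\|^2=2\|Ru\|^2+2\|Rw\|^2 .
\]
Up to a constant factor, the left side is the exponent of the joint density of the estimation errors. The right side shows that they are independent and identically distributed. For the second, suppose that the selected threshold leaves $a$ null statistics in the positive tail and $b<a$ in the negative tail. Then every fixed threshold whose expected tail count lies between $b$ and $a$ has a tail count that deviates from its mean. Integrating the squared deviations gives at least $(a-b)^3/12$, while the expectation of the integral involves only variances at fixed thresholds.

Our main contribution is this proof. It also yields a finite-sample bound and requires fewer selections than \cite{HCF} does. Sections \ref{linear} and \ref{neural} state the results, and Appendix \ref{proofs} contains all proofs. The main theorem is proved entirely in Appendices \ref{pf:threshold} and \ref{pf:main}. No result from the cited papers is used.

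\textbf{Notations:} The design is $X=[X_1,\ldots,X_p]$ with blocks $X_j\in\mathbb R^{n\times m}$, and $X_{-j}$ omits block $j$. The matrix $P_A$ projects orthogonally onto the column space of $A$, and $P_A^\perp=I-P_A$. Norms are Euclidean and $x_+=\max(x,0)$. The null and relevant features form the sets $\mathcal S_0$ and $\mathcal S_1$, with $p_0=|\mathcal S_0|$. A selected set $\Sel$ has $\FDP=|\Sel\cap\mathcal S_0|/(|\Sel|\vee1)$ and $\FDR=\E[\FDP]$. A random variable $Y$ is \emph{symmetric} if $Y$ and $-Y$ have the same law.

\section{Background}
\label{background}

\subsection{Gaussian Mirror}

For blocks of size one, Xing, Zhao and Liu \cite{XZL} obtain null symmetry by showing that the two mirror coefficients are uncorrelated. They also record a referee's remark that the mirror regression amounts to regressing on the original design and the perturbation. This gives the shortest earlier route that we know. One finds the laws of the sum and the difference of the coefficients, checks that these are independent with equal covariance, and transforms back by a covariance calculation, as in data fission \cite{LDWR}. We borrow the sum and difference coordinates, but use them only to evaluate a norm. Papazoglou and Yin \cite{PY} give a related geometric account of the scalar case, with explicit formulas for the coefficients. The final step from coefficients to symmetry, changing the sign of one branch, is standard \cite{DLXL}.

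Given statistics $M_1,\ldots,M_p$ and a level $q\in(0,1)$, the selection rule is that of \cite{BC}:
\begin{equation}
\label{eq:rule}
\tau=\min\left\{t>0:\frac{1+\#\{j:M_j\le-t\}}{\#\{j:M_j\ge t\}\vee1}\le q\right\},
\qquad \Sel=\{j:M_j\ge\tau\}.
\end{equation}
As usual, $t$ ranges over the nonzero values of $|M_j|$, and $\tau=\infty$ if none qualifies. Because $\tau$ depends on the data, the analyses in \cite{DLXL,HCF,PY} first establish concentration of the null tails uniformly in $t$. Our substitute comes from discrepancy theory, where the cube of the largest deviation of a distribution function is bounded by its integrated squared deviation. See Proinov \cite{Proinov}, who sharpens an estimate of Niederreiter. We apply that idea directly to the two tail counts at $\tau$.

\subsection{Group Gaussian Mirror}
\label{ggm}

The model is $y=\sum_jX_j\beta_j+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ given $X$ and $\sigma>0$. Feature $j$ is null if $\beta_j=0$. Let $Z=(Z_1,\ldots,Z_p)$ consist of independent standard Gaussian $n\times m$ matrices, independent of the data. The construction of \cite{HCF} sets
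\[
R_j=P_{X_{-j}}^\perp X_j,\qquad Q_j=P_X^\perp Z_j,\qquad
T_j=Q_j(Q_j^\top Q_j)^{-1/2}(R_j^\top R_j)^{1/2},\qquad X_j^\pm=X_j\pm T_j .
\]
There $T_j$ is written $\widetilde Z_jG_j$, and $Q_j$ is defined through $[X_{-j},R_j]$, which has the same column space as $X$. The definition gives at once
\begin{equation}
\label{eq:T}
T_j^\top X=0,\qquad T_j^\top T_j=R_j^\top R_j .
\end{equation}
Least squares regression of $y$ on $[X_{-j},X_j^+,X_j^-]$ assigns coefficients $\widehat\beta_j^\pm$ to $X_j^\pm$. Rule \eqref{eq:rule} is then applied to
\[
M_j=\sign\langle\widehat\beta_j^+,\widehat\beta_j^-\rangle\,\bigl(\|\widehat\beta_j^+\|+\|\widehat\beta_j^-\|\bigr).
\]

The FDR guarantee in \cite{HCF} holds as $p_0\to\infty$ under two conditions, which are stated within the proof of its Proposition 2.
\begin{itemize}
\item[(W)] \emph{Weak dependence.} For constants $C>0$ and $\alpha\in(0,2)$,
\[
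\sup_{s\in\mathbb R}\Var\bigl(\#\{j\in\mathcal S_0:M_j>s\}\bigr)\le Cp_0^\alpha .
\]
\item[(N)] \emph{Non-degeneracy.} For constants $c,t_0>0$, with probability tending to one, $\tau\le t_0$ and $\#\{j:M_j\ge t_0\}\ge cp_0$.
\end{itemize}

\section{Results for Linear Models}
\label{linear}

\subsection{General Mirror Statistics}

We begin with a bound for rule \eqref{eq:rule} that uses nothing about the model. The statistics may be arbitrarily dependent and may have ties or atoms.

\begin{restatable}{proposition}{thresholdbound}
\label{prop:threshold}
Apply \eqref{eq:rule} to any real random variables $M_1,\ldots,M_p$, of which $k\ge1$ have indices in $\mathcal S_0$. For a symmetric random variable $Y$, put
\[
D(s)=\#\{j\in\mathcal S_0:M_j>s\}-k\,\Prob(Y>s),\qquad v=\sup_{s\in\mathbb R}\E[D(s)^2].
\]
Then, for every $r>0$,
\[
\E(\FDP-q)_+\le\Prob(0<|\Sel|<r)+\frac{3(kv)^{1/3}}{r}.
\]
\end{restatable}

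If each null statistic is symmetric, we may take $Y$ to be a uniformly chosen null statistic. Then $D(s)$ has mean zero, and $v$ is the supremum in (W).

\subsection{Low-Dimensional Group Gaussian Mirror}

\begin{restatable}{theorem}{maintheorem}
\label{thm:main}
Consider the model and construction of Section \ref{ggm}.
\begin{itemize}
\item[(a)] Suppose that $R_j^\top R_j$ and $Q_j^\top Q_j$ are invertible. Given $(X,Z)$, the vectors $\widehat\beta_j^+$ and $\widehat\beta_j^-$ are independent, each with law
$N\bigl(\beta_j/2,\ \sigma^2(2R_j^\top R_j)^{-1}\bigr)$.
If $\beta_j=0$, then $M_j$ is symmetric.
\item[(b)] Suppose that these matrices are invertible for every $j$ and that \textup{(W)} holds. Then, for every $r>0$,
\[
\E(\FDP-q)_+\le\Prob(0<|\Sel|<r)+\frac{3C^{1/3}p_0^{(1+\alpha)/3}}{r}.
\]
If \textup{(N)} also holds, then $\FDP\le q+o_p(1)$ and $\limsup_{p_0\to\infty}\FDR\le q$.
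\end{itemize}
\end{restatable}

Part (a) contains every assertion of \cite[Theorem 1]{HCF}: joint normality, the means under the null and the alternative, equal covariances, zero cross-covariance and null symmetry. The stated law does not involve $Z$, so it also holds given $X$ alone. Part (b) contains \cite[Proposition 2]{HCF}. It further shows that the number of selections need only grow faster than $p_0^{(1+\alpha)/3}$, whereas (N) asks for a constant multiple of $p_0$.

Conditions (W) and (N) do not appear in the displayed statement of \cite[Proposition 2]{HCF}. The next result shows that the statement is false without such conditions. It plays no role in the proof of Theorem \ref{thm:main}.

\begin{restatable}{proposition}{counterexample}
\label{prop:counter}
For each $q\in(0,1)$ there is a sequence of full-rank designs with $m=1$, $n>p$ and $p=p_0\to\infty$ along which the Group Gaussian Mirror has $\FDR\to1$.
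\end{restatable}

Zhang \cite{Zhang} showed that common factors can make rule \eqref{eq:rule} fail for general symmetric scores. Proposition \ref{prop:counter} exhibits such a failure for the mirror regression itself.

\subsection{High-Dimensional Group Gaussian Mirror}

The two-stage procedure of \cite{HCF} computes a screened set $\Scr$ from one chunk of the data. It then runs the mirror on a second chunk, which follows the model of Section \ref{ggm}, using only the blocks in $\Scr$.

Let $\mathcal D$ be the second chunk together with its auxiliary noise. For a fixed set $A$, let $M_j^A$ be the statistics computed from $\mathcal D$ using the blocks in $A$, with $M_j^A=0$ for $j\notin A$. The procedure applies \eqref{eq:rule} to $\widetilde M_j=M_j^{\Scr}$. If one of the matrices in Theorem \ref{thm:main}(a) is singular, we set all statistics to zero. Under the rank assumption of \cite[Theorem 2]{HCF} this event has vanishing probability, so the convention has no asymptotic effect.

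Asymptotic independence of the chunks is described informally in \cite{HCF}, with a reference to mixing \cite{Yu}. Its role there is that conditioning on $\Scr$ changes second-stage probabilities by $o(1)$. To state this precisely, let
\[
\eta(A)=\sup_B\bigl|\Prob(\mathcal D\in B\mid\Scr=A)-\Prob(\mathcal D\in B)\bigr| .
\]
Then $\E\,\eta(\Scr)$ is zero for independent chunks, and in general it is at most their $\beta$-mixing coefficient. We also write
\[
v(A)=\sup_s\Var\bigl(\#\{j\in\mathcal S_0\cap A:\widetilde M_j>s\}\bigm|\Scr=A\bigr).
\]

\begin{restatable}{theorem}{twostage}
\label{thm:twostage}
Suppose that $\E\,\eta(\Scr)\to0$ and $\Prob(\mathcal S_1\subseteq\Scr)\to1$.
\begin{itemize}
\item[(a)] For every $j\in\mathcal S_0$,
\[
\sup_{t>0}\bigl|\Prob(\widetilde M_j>t)-\Prob(\widetilde M_j<-t)\bigr|
\le\Prob(\mathcal S_1\not\subseteq\Scr)+2\,\E\,\eta(\Scr)\longrightarrow0 .
\]
\item[(b)] Fix $c>0$, and let $r(A)\ge c|\mathcal S_0\cap A|$ be positive numbers. If $v(\Scr)/r(\Scr)^2\to0$ in probability and $\Prob(0<|\Sel|<r(\Scr))\to0$, then $\limsup\FDR\le q$.
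\end{itemize}
\end{restatable}

Part (a) is \cite[Theorem 2]{HCF} with an explicit bound. The hypotheses of part (b) follow from the conditional forms of (W) and (N) assumed in \cite{HCF}, whether $p_0$ is taken to count all null features or only the screened ones.

\section{Result for Neural Networks}
\label{neural}

Let $f$ be a fixed fitted model. A marginal contribution of block $j$ is the difference between the values of $f$ at two inputs that agree outside block $j$. Monte Carlo Permutation SHAP averages sampled marginal contributions at each explained point. The estimator $\widehat\psi_{j,k}(x_0)$ of \cite{HCF} is the slope at $x_0$ of a local quadratic least squares fit of these averages against sub-feature $k$.

Theorem 3 of \cite{HCF} states that this estimator is asymptotically symmetric for a null block. Its proof defines a null block as one on which $f$ does not depend, and then uses Lyapunov's central limit theorem. With that definition, no limit theorem is needed.

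\begin{restatable}{theorem}{shapzero}
\label{thm:shap}
If $f$ does not depend on block $j$, then $\widehat\psi_{j,k}(x_0)=0$ whenever the local fit is unique. In particular, the estimator is symmetric at every sample size.
\end{restatable}

\section{Conclusion and Limitations}
\label{conclusion}

FDR control for the Group Gaussian Mirror follows from the parallelogram identity \eqref{eq:parallelogram} and the integral inequality \eqref{eq:tent}. The first uses only the two properties \eqref{eq:T} of the perturbation. The second applies to any statistics thresholded by \eqref{eq:rule}, so it can also shorten the analysis of other mirror methods.

As in \cite{HCF}, weak dependence and non-degeneracy are assumed, and we do not derive them from the design or the signal strength. Our finite-sample bound is informative only when many features are selected. Theorem \ref{thm:shap} concerns a model that ignores the null block, and it gives no FDR guarantee for a trained network that uses that block.

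\appendix
\section*{Appendix}

\section{Proof of Theorems and Propositions}
\label{proofs}

\subsection{Proof of Proposition \ref{prop:threshold}}
\label{pf:threshold}

\thresholdbound*

\begin{proof}
Let $a$ and $b$ count the null statistics with $M_j\ge\tau$ and $M_j\le-\tau$, respectively, and put $\Delta=(a-b)_+$. If $\Sel\neq\emptyset$, rule \eqref{eq:rule} gives $b\le q|\Sel|$, so $\FDP\le q+\Delta/|\Sel|$. As $\FDP\le1$, it suffices to show that $\E\Delta\le3(kv)^{1/3}$.

For $0<\ell<k$, the quantile $t_\ell=\inf\{t:k\,\Prob(Y>t)\le\ell\}$ satisfies
\[
k\,\Prob(Y>t_\ell)\le\ell,\qquad k\,\Prob(Y>-t_\ell)=k\,\Prob(Y<t_\ell)\le k-\ell .
\]
If $t_\ell<\tau$, at least $a$ null statistics exceed $t_\ell$, so $D(t_\ell)\ge a-\ell$. If $t_\ell\ge\tau$, at least $k-b$ of them exceed $-t_\ell$, so $D(-t_\ell)\ge\ell-b$. Hence
\begin{equation}
\label{eq:tent}
\frac{\Delta^3}{12}=\int_{\{b<\ell<a\}}\min(a-\ell,\ell-b)^2\,d\ell
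\le\int_0^k\bigl(D(t_\ell)^2+D(-t_\ell)^2\bigr)\,d\ell .
\end{equation}
The $t_\ell$ are not random, so the right side has expectation at most $2kv$. By Jensen's inequality, $\E\Delta\le(24kv)^{1/3}\le3(kv)^{1/3}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}

\maintheorem*

\begin{proof}
(a) Condition on $(X,Z)$. For $u,w\in\mathbb R^m$ let
\[
L(u,w)=P_{X_{-j}}^\perp(X_j^+u+X_j^-w)=R_j(u+w)+T_j(u-w).
\]
The columns of $R_j$ lie in the column space of $X$. By \eqref{eq:T}, Pythagoras' theorem and the parallelogram law,
\begin{equation}
\label{eq:parallelogram}
\|L(u,w)\|^2=\|R_j(u+w)\|^2+\|R_j(u-w)\|^2=2\|R_ju\|^2+2\|R_jw\|^2 .
\end{equation}
In particular $L$ is injective, so coefficients on $X_j^\pm$ are unique.

Let $P=P_{[X_{-j},X_j^+,X_j^-]}$. Since $X_j=(X_j^++X_j^-)/2$, the vector $P\varepsilon=Py-X\beta$ has coefficients $e^\pm=\widehat\beta_j^\pm-\beta_j/2$ on $X_j^\pm$. Thus $L(e^+,e^-)=(P-P_{X_{-j}})\varepsilon$. This is the orthogonal projection of $\varepsilon$ onto the range of $L$, and hence a spherical Gaussian vector in that space. The density of $(e^+,e^-)$ is therefore proportional to
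\[
\exp\bigl(-\|L(u,w)\|^2/(2\sigma^2)\bigr)=\exp\bigl(-\|R_ju\|^2/\sigma^2\bigr)\,\exp\bigl(-\|R_jw\|^2/\sigma^2\bigr),
\]
which is the stated product law. If $\beta_j=0$, replacing $\widehat\beta_j^-$ by $-\widehat\beta_j^-$ preserves this law and changes $M_j$ to $-M_j$.

(b) Let $Y=M_J$, where $J$ is uniform on $\mathcal S_0$ and independent of the statistics. By (a), $Y$ is symmetric, and by (W), $v\le Cp_0^\alpha$. Proposition \ref{prop:threshold} gives the bound. Under (N) we have $\Prob(|\Sel|<cp_0)\to0$. Since $\alpha<2$, the choice $r=cp_0$ gives $\E(\FDP-q)_+\to0$, which implies both limits.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\counterexample*

\begin{proof}
Take $\beta=0$ and $\sigma=1$, so that $\FDR=\Prob(\Sel\ne\emptyset)$. Fix integers $K,N\ge2$ and let the features form classes $B_1,\ldots,B_K$ with $|B_i|=N^i$. For $0<\delta<1$, let $\Sigma$ be the covariance matrix of the variables
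\[
\delta^i\bigl(\sqrt{1-\delta}\,g_i+\sqrt\delta\,h_j\bigr),\qquad j\in B_i,\quad 1\le i\le K,
\]
where all $g_i,h_j$ are independent standard normals. It is positive definite, so for every $n>p$ there is a design with $(X^\top X)^{-1}=\Sigma$. For $j\in B_i$ we then have $\|T_j\|=\|R_j\|=\Sigma_{jj}^{-1/2}=\delta^{-i}$.

Since $T_j^\top X=0$, the sums $s_j=\widehat\beta_j^++\widehat\beta_j^-$ are the least squares coefficients of $y$ on $X$, with joint law $N(0,\Sigma)$. The differences are $d_j=\widehat\beta_j^+-\widehat\beta_j^-=\delta^i\zeta_j$, where $\zeta_j=T_j^\top\varepsilon/\|T_j\|$. As noted in \cite{KLM}, the definition of $M_j$ for $m=1$ can be rewritten as
\[
M_j=\sign(|s_j|-|d_j|)\max(|s_j|,|d_j|).
\]
Given $Z$, the vector $\zeta$ is centered Gaussian and independent of $s$. Its covariance is the Gram matrix of $p$ independent uniform unit vectors in dimension $n-p$, which tends to $I_p$ in probability as $n\to\infty$.

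Let $n\to\infty$ and $\delta\to0$ with $K,N$ fixed. The variables $\delta^{-i}M_j$, $j\in B_i$, converge jointly in law to
\[
\sign(|g_i|-|\xi_j|)\max(|g_i|,|\xi_j|),
\]
where the $\xi_j$ are further independent standard normals. These limits are almost surely nonzero. So the signs converge jointly in law, and with probability tending to one all magnitudes $|M_j|$ in each class exceed all those in later classes. Let $n_i^\pm$ count the positive and negative statistics in $B_i$. When the classes are ordered in this way, the threshold $\min_{j\in B_i}|M_j|$ qualifies in \eqref{eq:rule}, and hence $\Sel\ne\emptyset$, as soon as
\begin{equation}
\label{eq:pass}
1+|B_1|+\cdots+|B_{i-1}|+n_i^-\le q\,n_i^+ .
\end{equation}

Now let $N\to\infty$ in the limiting law. By the law of large numbers given $g_i$, the fraction $n_i^+/N^i$ tends to $U_i=\Prob(|\xi_1|<|g_i|\mid g_i)$. The $U_i$ are independent and uniform on $(0,1)$, and the classes before $B_i$ have total size $o(N^i)$. The probability that \eqref{eq:pass} holds for some $i$ therefore tends to
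\[
\Prob\Bigl(\max_iU_i>\frac1{1+q}\Bigr)=1-(1+q)^{-K}.
\]
Choosing first $K$, then $N$, and then $n$ and $1/\delta$ large makes the FDR arbitrarily close to one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twostage}}

\twostage*

\begin{proof}
Fix $A\supseteq\mathcal S_1$ with $\Prob(\Scr=A)>0$. The linear model restricted to $A$ is correct. By Theorem \ref{thm:main}(a), every null $M_j^A$ is symmetric under the unconditional law of $\mathcal D$.

(a) Conditioning on $\Scr=A$ changes each of the two tail probabilities of $M_j^A$ by at most $\eta(A)$, so they differ by at most $2\eta(A)$. Average over $\Scr$, bounding the difference by $1$ when $\mathcal S_1\not\subseteq\Scr$.

(b) Let $k=|\mathcal S_0\cap A|$. If $k=0$, there are no false selections. Otherwise apply Proposition \ref{prop:threshold}, given $\Scr=A$, to the statistics indexed by $A$. Take for the law of $Y$ the average of the unconditional laws of $M_j^A$ over $j\in\mathcal S_0\cap A$. The conditional mean of $D(s)$ is at most $k\eta(A)$ in absolute value, so $v\le v(A)+k^2\eta(A)^2$. Since $k\le r(A)/c$,
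\[
\E\bigl[(\FDP-q)_+\bigm|\Scr=A\bigr]\le\Prob\bigl(0<|\Sel|<r(A)\bigm|\Scr=A\bigr)
+\min\left\{1,\ 3\left(\frac{v(A)}{c\,r(A)^2}+\frac{\eta(A)^2}{c^3}\right)^{1/3}\right\}.
\]
Averaged over $\Scr$, the first term tends to zero by hypothesis and the second by bounded convergence. The sets $A\not\supseteq\mathcal S_1$ contribute at most $\Prob(\mathcal S_1\not\subseteq\Scr)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:shap}}

\shapzero*

\begin{proof}
Each sampled marginal contribution compares $f$ at two inputs that agree outside block $j$, so it is zero. All Monte Carlo averages are then zero, and their least squares fit is the zero polynomial.
\end{proof}

\end{document}
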